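# Sliced Transport Plans Perform Entropic Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

The min-SWGG proxy matches two clouds of $n$ points by sorting them along the best direction. It is exact for generic clouds in dimension about $2n$, but what it computes in lower dimension has remained open. We show that, once the points are lifted with $m$ independent Gaussian coordinates, it computes entropic optimal transport. Uniformly over $m$ and over cost matrices with entries in $[0,1]$, the best slice of the new coordinates attains the Sinkhorn distance with entropy budget $m\log n/n$, up to a vanishing error. This follows from a threshold theorem for arbitrary families of permutations, for which sliced matchings behave like $n^m$ independent uniform ones. We also determine the large-sample limit of the original min-SWGG for data lying near a fixed subspace. It is a conditional entropic problem, with a transition at dimension $n/\log n$.

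## 1 Introduction

Optimal transport (OT) seeks the cheapest coupling between two probability measures. For two clouds of $n$ points it is an assignment problem, whose exact solution is expensive at large scale. Two approximations are widely used. Entropic OT [9] limits the information carried by the coupling, while sliced OT [23] projects on a line and sorts. This paper shows that, in high dimension, the second solves the problem posed by the first.

**Sliced plans.** Mahey, Chapel, Gasso, Bonet and Courty [17] introduced min-SWGG, the smallest cost of a matching obtained by sorting along one direction. Using Cover's count of linear orderings [7], they showed that it equals the squared Wasserstein distance when $d>2n$. Tanguy, Chapel and Delon [26] give a version for $d\ge 2n-1$ in general position. The conclusion of [17] raises, among others, three questions:

- How do the sliced permutations sit inside the Birkhoff polytope?
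- What is gained by embedding the data in higher dimension?
- What does min-SWGG converge to as $n$ grows?

**Lifted and entropic variants.** Chapel, Tavenard and Vaiter [6] learn nonlinear slices to reach more permutations. Díaz Martín et al. [10] show that a Kantorovich potential is an exact slicer for $W_1$ when ties are broken optimally. Sliced plans also serve as reference measures for Sinkhorn's algorithm [14, 22]. None of these works quantifies what a given dimension can express.

**Contributions.** We answer the three questions for Gaussian lifts.

1. We find the dimension needed to approach an arbitrary family of permutations, with the sharp constant.
2. We deduce that lifted min-SWGG is asymptotically the Sinkhorn distance, and that its matching approximates the Sinkhorn plan.
3. We compute the large-sample limit of min-SWGG when directions use both the data and the Gaussian coordinates.

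**Outline.** Section 2 recalls the two approximations. Section 3 states the results on lifts and Section 4 the large-sample limit. Section 5 gives examples. The proofs are in the appendices.

**Notations.** $S_n$ is the set of permutations, viewed as matchings from source to target indices. We write $d_H$ for the Hamming distance and $c(\gamma)$ for the number of cycles of $\gamma$. For nonempty $A\subset S_n$, let $\Delta(A)=\log(n!/|A|)$. Limits are taken as $n\to\infty$, and "w.h.p." means with probability tending to one. Statements are uniform in every parameter that is not declared fixed.

## 2 Background on Optimal Transport

Let $C\in[0,1]^{n\times n}$. For a doubly stochastic matrix $P$, and in particular for a permutation, set
$$C(P)=\frac1n\sum_{i,j}C_{ij}P_{ij},\qquad \mathrm{KL}(P)=\frac1n\sum_{i,j}P_{ij}\log(nP_{ij}).$$

**Definition 2.1 (Sinkhorn distance [9]).** For $\alpha\ge0$, let $\mathsf S_C(\alpha)=\min\{C(P):\mathrm{KL}(P)\le\alpha\}$.

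At $\alpha=0$ this is the cost of the independent coupling, and at $\alpha=\log n$ it is the OT cost.

**Sinkhorn plans.** For $\beta\ge 0$, the minimizer $P_\beta$ of $\mathrm{KL}(P)+\beta C(P)$ is a diagonal scaling of $(e^{-\beta C_{ij}})$. Hence, with $f_\beta$ the minimum value and $\mathrm{KL}(P|P_\beta)=\frac1n\sum P_{ij}\log(P_{ij}/P_{\beta,ij})$,
$$\mathrm{KL}(P)+\beta C(P)=f_\beta+\mathrm{KL}(P|P_\beta).\tag{1}$$
We also use the following continuity bound, for $0<\varepsilon\le1$ and $\alpha'=(1+\varepsilon)\alpha+\varepsilon$:
$$\mathsf S_C(\alpha)\le \mathsf S_C(\alpha')+2\sqrt\varepsilon.\tag{2}$$
To see it, mix an optimizer at $\alpha'$ with the independent coupling. By Pinsker's inequality, this costs at most $(1-\alpha/\alpha')\min(1,\sqrt{\alpha'})\le 2\sqrt\varepsilon$.

**Sliced plans.** If $u,v\in\mathbb R^n$ each have distinct entries, let $\pi(u,v)$ match the entries of equal rank. For clouds $X,Y\in\mathbb R^{n\times d}$ and $\pi_\theta=\pi(X\theta,Y\theta)$,
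$$\text{min-SWGG}_2^2(X,Y)=\min_\theta\frac1n\sum_i\|X_i-Y_{\pi_\theta(i)}\|^2.$$
Throughout, $\theta$ ranges over the directions that produce no tie within either cloud.

## 3 Definition and properties of lifted min-SWGG

**Definition 3.1 (Gaussian lift).** Let $G,H$ be independent $n\times m$ matrices with i.i.d. $\mathcal N(0,1)$ entries. Their rows are the coordinates added to the source and target points. The set of sliced permutations is
$$\Sigma_m=\{\pi(G\theta,H\theta):\theta\in\mathbb R^m\}.$$

**Theorem 3.2 (Reachable families).** Fix $\varepsilon\in(0,1)$. Let $m\ge1$ and let $A\subset S_n$ be nonempty.

(i) If $m\log n\ge(1+\varepsilon)\Delta(A)+\varepsilon n$, then w.h.p. some $\pi\in\Sigma_m$ satisfies $d_H(\pi,A)\le\varepsilon n$.

(ii) If $m\log n\le(1-\varepsilon)\Delta(A)-\varepsilon n$, then w.h.p. $\Sigma_m\cap A=\emptyset$.

The threshold depends on $A$ only through its cardinality. The theorem therefore applies to the sublevel sets of any Hamming-Lipschitz objective, including bounded Gromov–Wasserstein costs. For linear costs it gives our main result.

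**Theorem 3.3 (Slicing is entropic OT).** Uniformly in $m\ge1$ and $C\in[0,1]^{n\times n}$,
$$\min_{\pi\in\Sigma_m}C(\pi)-\mathsf S_C\Big(\frac{m\log n}{n}\Big)\longrightarrow0\quad\text{in probability.}$$

**Corollary 3.4 (Transport plan).** Fix $\beta>0$ and suppose that $m\log n/n=\mathrm{KL}(P_\beta)+o(1)$. Let $\pi^*$ minimize $C$ over $\Sigma_m$. For every deterministic test matrix $\Phi\in[0,1]^{n\times n}$, we have $\Phi(\pi^*)-\Phi(P_\beta)\to0$ in probability.

The proofs are in Appendices A and B.

**Remark 3.5 (Optimality).** The proof of Theorem 3.2(ii) only uses that the law of $(G,H)$ is invariant under permutations of the rows of $G$. No lift with this invariance improves on Theorem 3.3.

Part (i) resembles Shannon's random coding theorem [25], but here all the codewords come from the same Gaussian matrices. We show that the dependence between two slices is governed by the number of cycles that their matchings form. For a general family, this number is too large for a second moment argument. We therefore impose some pairs by linear equations, and prove that the remaining family produces few cycles.

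## 4 min-SWGG as a conditional entropic problem

We now consider the original min-SWGG. Fix absolutely continuous laws $\mu,\nu$ on $\mathbb R^k$ with moments of all orders. Draw independent samples $x_i\sim\mu$, $y_j\sim\nu$ and $g_i,h_j\sim\mathcal N(0,I_m)$, and put
$$X_i=(x_i,\sigma g_i),\qquad Y_j=(y_j,\sigma h_j),\qquad d=k+m.$$
We assume $m\ge1$, $\sigma>0$ and $\sigma^2m\to0$, so the last coordinates contribute a vanishing amount to the cost. They can be read as a lift or as ambient noise.

**Definition 4.1 (Conditional Sinkhorn cost).** Let $\theta=(a,s)\in\mathbb R^k\times\mathbb R$ be a unit vector. Take independent $x\sim\mu$ and $\xi\sim\mathcal N(0,1)$, and let $F$ be the distribution function of $\langle a,x\rangle+s\xi$. Call $F(\langle a,x\rangle+s\xi)$ the *quantile* of the point. Let $\mu_\theta^t$ be the law of $x$ given that its quantile is $t$, and define $\nu_\theta^t$ likewise. Set
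$$\mathsf S_\theta(\alpha)=\inf\Big\{\int_0^1\!\!\int\|x-y\|^2d\gamma_t\,dt\ :\ \gamma_t\in\Pi(\mu^t_\theta,\nu^t_\theta),\ \int_0^1\mathrm{KL}(\gamma_t|\mu^t_\theta\otimes\nu^t_\theta)\,dt\le\alpha\Big\},$$
where $\Pi$ denotes the set of couplings.

**Theorem 4.2 (Large-sample limit).** If $d\log n/n\to\alpha<\infty$, then
$$\text{min-SWGG}_2^2(X,Y)\longrightarrow\inf_\theta\mathsf S_\theta(\alpha)\quad\text{in probability.}$$
If $d\log n/n\to\infty$, the limit is $W_2^2(\mu,\nu)$.

The proof is in Appendix C. In the limit, one coordinate is matched monotonically for free, and the others share a budget of $\alpha$ nats.

**Remark 4.3 (Fixed dimension).** The same proof covers $m=0$, with $s=0$ and $\alpha=0$. The limit is then the cost of the best conditionally independent plan, a construction studied in [21, 26].

## 5 Examples

**Gaussian measures.** Let $\mu=\nu=\mathcal N(0,I_k)$ with $k\ge2$. Two standard Gaussian vectors of $\mathbb R^{r}$ with $\mathbb E\langle x,y\rangle=r\rho$ have mutual information at least $-\frac r2\log(1-\rho^2)$, with equality for isotropic Gaussian correlation (see [3]). Apply this to $k-1$ coordinates orthogonal to $a$. The resulting bound is attained at $s=0$, so
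$$\text{min-SWGG}_2^2\longrightarrow 2(k-1)\Big(1-\sqrt{1-e^{-2\alpha/(k-1)}}\Big).$$
Here min-SWGG is consistent if and only if $d\log n/n\to\infty$. For the pair $\mathcal N(\pm\mathbf 1,I_4)$ used in [17] to study growing $n$, Remark 4.3 gives the limit $22$, whereas $W_2^2=16$.

**Bounded clouds.** Take any two clouds in the unit ball of $\mathbb R^k$, with squared Euclidean cost. Averaging an optimal plan over cells of diameter $\varepsilon\le 1/2$ changes its cost by $O(\varepsilon)$ and gives $\mathrm{KL}=O(k\log(1/\varepsilon))$. For large $n$, additive error $O(\varepsilon)$ therefore needs only $O(k\log(1/\varepsilon))\,n/\log n$ added coordinates.

**A prescribed matching.** For $C_{ij}=\mathbf 1_{i\ne j}$, Theorem 3.3 shows that the best slice recovers a fraction $\min(m/n,1)+o(1)$ of a given matching.

## 6 Conclusion

Each Gaussian coordinate gives a sliced plan $\log n$ nats of information, and the best slice uses them as entropic OT would. These results concern the exact minimum over directions. They do not give an efficient way to find it, and the error terms decay slowly. They also leave aside lifts that are functions of the data. We do not know whether the $\varepsilon n$ errors in Theorem 3.2(i) can be removed.

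## A Proofs related to Section 3: reachable families

Throughout, $n$ is large and $\omega=\log\log n$.

### A.1 Standard facts

**(F1)** At most $n^2$ linear hyperplanes cut $\mathbb R^m$, $m\le n$, into at most $2(en^2/m)^m$ open cells.

**(F2)** For uniform $\gamma\in S_n$ and an integer $\lambda\ge1$, $\mathbb E\lambda^{c(\gamma)}=\binom{n+\lambda-1}{n}$. This is $e^{o(n)}$ if $\lambda=o(n)$.

**(F3)** The sine $\delta$ of the angle between two independent uniform unit vectors of $\mathbb R^D$, $D\ge2$, satisfies $\mathbb P(\delta\le t)\le t^{D-1}$. Indeed, $\delta^2$ has law $\mathrm{Beta}(\frac{D-1}2,\frac12)$.

**(F4)** Let $\zeta$ be uniform on $S_n\times S_n$, or a vector of $2n$ independent variables. If $\mathbb P(\zeta\in E)\ge e^{-o(n)}$, then w.h.p. $\zeta$ differs from an element of $E$ in $o(n)$ coordinates [16, 18, 19].

Combining a weak second moment bound with concentration is a device of Frieze [12].

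**Lemma A.1.** Let $\zeta$ be as in (F4) and independent of $\mathcal G$, and let $Z=Z(\mathcal G,\zeta)\ge0$. Suppose that $\mathbb E[Z|\mathcal G]\ge1/4$ w.h.p. and that $\mathbb EZ^2\le e^{o(n)}$. Then w.h.p. one can make $Z$ positive by changing $o(n)$ coordinates of $\zeta$.

*Proof.* By Markov's inequality, $\mathbb E[Z^2|\mathcal G]\le e^{o(n)}$ w.h.p. Cauchy–Schwarz then gives $\mathbb P(Z>0|\mathcal G)\ge e^{-o(n)}$. Apply (F4). ∎

### A.2 Dependence between two slices

Let $G,H$ be independent standard Gaussian $n\times D$ matrices and let $L\ge\log n$. Let $u^0,v^0\in\mathbb R^n$ be deterministic *offsets* with $\|u^0\|_\infty\le L$. For a unit vector $w$, put
$$\pi_w=\pi(u^0+Gw,\ v^0+Hw).$$
Cycle weights like those below also arise in broken-sample problems [4, 13].

**Lemma A.2.** Let the angle between $w$ and $w'$ have sine $\delta>0$. Let $R\ge0$ be a conjugation-invariant function on $S_n$ and let $\gamma\in S_n$ be uniform. Then
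$$\mathbb E\big[\mathbf 1_{\|Gw\|_\infty\le L}\,R(\pi_w^{-1}\pi_{w'})\big]\le\mathbb E\big[R(\gamma)\,(L^3/\delta)^{c(\gamma)}\big].$$

*Proof.* Condition on $Gw$ and $H$, with $\|Gw\|_\infty\le L$. The entries of $z=(u^0+Gw')/\delta$ are independent Gaussians of variance one, with means bounded by $2L/\delta$. Moreover $\pi_w^{-1}\pi_{w'}=s\circ r_z$, where $s$ is fixed and $r_z$ is the rank permutation of $z$.

*Types.* Put $T=\log n$. Write the mean of $z_i$ as $b+\tau$ with $b\in\mathbb Z$ and $\tau\in[0,1)$, and let $x=z_i-b$. If $|x|\le T$, draw $j$ from the Poisson law of mean $\tau(x+T)$. The joint density of $(x,j)$ on $|x|\le T$ is
$$\frac{e^{-x^2/2}}{\sqrt{2\pi}}(x+T)^j\cdot\frac{\tau^je^{-\tau T-\tau^2/2}}{j!}.$$
So the law of $x$ given $j$ does not depend on $\tau$.

If $|x|\le T$ and $j\le12T$, give the index $i$ the type $(b,j)$. Otherwise, which has probability at most $1/n$, give it an exceptional type of its own. The number $q$ of ordinary types satisfies $q+1\le L^3/\delta$.

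Given the types, the law of $z$ is invariant under the group $\Gamma$ of type-preserving permutations. The conditional law of $s\circ r_z$ is thus a mixture of uniform laws on cosets $t\Gamma$.

*Counting.* Fix $\sigma\in S_n$ with $c$ cycles. The probability of its conjugacy class under the uniform law on $t\Gamma$, divided by its probability under the uniform law on $S_n$, equals
$$|\Gamma|^{-1}\,\#\{g\in S_n:g\sigma g^{-1}\in t\Gamma\}.$$
The condition says that $g(\sigma i)\in t(K)$ whenever $g(i)$ lies in the type class $K$.

Choose a root in each cycle of $\sigma$ and prescribe the type of its image. If there are $e$ exceptional indices, this can be done in at most $\sum_j\binom cj(e)_jq^{c-j}$ ways, where $(e)_j$ is the falling factorial.

For each root $i$, now choose $g(\sigma i),g(\sigma^2i),\dots,g(i)$ in turn. Each value is an unused element of a set $t(K)$ that is already determined. Along any valid sequence, $t(K)$ is drawn from exactly $|K|$ times. The numbers of available choices therefore multiply to $\prod_K|K|!=|\Gamma|$. Uniform random choices produce each valid sequence with probability $1/|\Gamma|$, so there are at most $|\Gamma|$ valid sequences.

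Finally $\mathbb E(e)_j\le(\mathbb Ee)^j\le1$, so the expected ratio is at most $(q+1)^c$. ∎

### A.3 Families that produce few cycles

For $B\subset S_n$, let $Q_B(\lambda)=\mathbb E\lambda^{c(\pi^{-1}\pi')}$, with $\pi,\pi'$ independent and uniform in $B$. Put $n_1=\lceil n/\log n\rceil$ and define $\kappa$ by $n_1^\kappa=e^{\Delta(B)}\binom{n+n_1-1}{n}$. By (F2), $Q_B(n_1)\le n_1^\kappa$. Together with Jensen's inequality, this gives
$$\kappa\log n_1=\Delta(B)+o(n),\qquad Q_B(\lambda)\le\lambda^\kappa\quad(1\le\lambda\le n_1).\tag{3}$$

**Proposition A.3.** Fix $\varepsilon\in(0,1)$. In the setting of A.2, assume that
$$D\log n\ge(1+\varepsilon)\Delta(B)+\varepsilon n,\qquad Q_B(L^\omega)\le e^{o(n)}.$$
Let $\mathcal W$ be a random set of unit vectors satisfying $\|Gw\|_\infty\le L$, of normalized measure at least $1/2$ w.h.p. Let $a,b$ be independent uniform permutations, independent of $(G,H,\mathcal W)$. Then w.h.p. some $w\in\mathcal W$ satisfies $d_H(a\pi_wb,B)=o(n)$.

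*Proof.* Let $p=e^{-\Delta(B)}$ and $Z=p^{-1}\int_{\mathcal W}\mathbf 1_B(a\pi_wb)\,dw$. Its mean over $(a,b)$ is the measure of $\mathcal W$. Its second moment over $(a,b)$ is $\iint_{\mathcal W^2}R(\pi_w^{-1}\pi_{w'})\,dw\,dw'$, where
$$R(\gamma)=p^{-2}\,\mathbb P(\pi\in B,\ \pi b^{-1}\gamma b\in B)$$
with $\pi,b$ independent and uniform. This function is conjugation-invariant and at most $1/p$. For uniform $\gamma$, it satisfies $\mathbb E[R(\gamma)\lambda^{c(\gamma)}]=Q_B(\lambda)$. Lemma A.2 gives
$$\mathbb EZ^2\le\mathbb E_\delta\min\{Q_B(L^3/\delta),\,1/p\}.$$

Let $\delta_0=L^{3-\omega}$. The range $\delta>\delta_0$ contributes at most $e^{o(n)}$ by assumption. By (3) and $1/p\le n_1^\kappa$, the minimum is always at most $(L^3/\delta)^\kappa$. Also $\kappa\le(1-\varepsilon/3)(D-1)$. By (F3), the range $\delta\le\delta_0$ contributes at most
$$\int_0^{\delta_0}(L^3/\delta)^\kappa\,d(\delta^{D-1})\le\frac3\varepsilon\big(L^3\delta_0^{\varepsilon/3}\big)^{D-1}\le\frac3\varepsilon.$$
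Apply Lemma A.1 with $\zeta=(a,b)$. ∎

### A.4 Spread families produce few cycles

A family $B$ is *$r$-spread* if every partial matching $S$ is contained in at most $r^{-|S|}|B|$ of its members [1, 15].

**Lemma A.4.** Fix $\varepsilon>0$ and let $\Lambda=\lfloor e^{\omega^7}\rfloor$. If $B\subset S_n$ is $n^\varepsilon$-spread, then $Q_B(\Lambda)\le e^{n/\omega}$.

*Proof.* Suppose not. We show that a short advice then predicts many edges of a member of $B$, which contradicts spreadness. Put
$$\ell=\lceil3\omega^8\rceil,\quad\tau=\frac1{2\ell^2},\quad q=\tau^3,\quad\rho=q^{2\ell},\quad\eta=\frac{\tau^2q^\ell\rho^\ell}4,$$
and note that $\eta=n^{-o(1)}$.

*Step 1: a subfamily with many cycles.* For colorings $\chi,\chi':[n]\to[\Lambda]$, let $B_{\chi\chi'}=\{\pi\in B:\chi'\circ\pi=\chi\}$. A pair $\pi,\pi'\in B$ lies in exactly $\Lambda^{c(\pi^{-1}\pi')}$ of these sets. So the uniform law on $B^2$, tilted by $\Lambda^c$, is a mixture of the uniform laws on the sets $B_{\chi\chi'}^2$. The weights are $(|B_{\chi\chi'}|/|B|)^2/Q_B(\Lambda)$.

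By convexity of the log-moment generating function, the tilted mean of $c$ is at least $\log Q_B(\Lambda)/\log\Lambda\ge n/\omega^8$. The sets of relative size below $\Lambda^{-2n}$ have total weight at most $\Lambda^{-2n}$. Hence some $B'\subset B$ with $|B'|\ge\Lambda^{-2n}|B|$ has mean cycle count at least $2n/\ell$.

From now on, $\pi,\pi'$ are independent and uniform in $B'$. On average, $\pi^{-1}\pi'$ has at least $n/\ell$ cycles of length at most $\ell$.

*Step 2: critical arcs.* An *arc of order $j\ge0$* is a path of distinct vertices $x_0,y_1,x_1,\dots,x_j,y_{j+1}$, alternately source and target, with $y_{i+1}=\pi'(x_i)$ and $y_i=\pi(x_i)$. Its *weight* is $N_j(x_0,y_{j+1})$, where
$$N_j(x,y)=\mathbb P\big(\pi'(\pi^{-1}\pi')^j(x)=y\ \big|\ \pi\big).$$
The matrix $N_j$ is doubly stochastic. Call an arc *critical* if its order is less than $\ell$, its weight $W$ is at least $\tau\rho^\ell$, and all its proper sub-arcs have weight at most $\rho W$.

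If $x$ lies on a cycle of length $t\le\ell$, that cycle contains an arc of order $t-1$ from $x$ to $\pi(x)$. Given $\pi$, this event has probability at most $N_{t-1}(x,\pi(x))$. So the expected number of short cycles with no arc of weight at least $\tau$ is at most $n\ell\tau=n/(2\ell)$.

In each of the other short cycles, an arc maximizing $\text{weight}\times\rho^{\text{order}}$ is critical. Hence, for some $j<\ell$, the expected number of critical arcs of order $j$ is at least $\tau n$.

*Step 3: prediction.* Given $\pi$, draw a random *advice* by independent choices. Reveal each edge of $\pi$ with probability $q$, and declare each pair $(x,y)$ a *link* with probability $qN_j(x,y)$. The advice has $2qn$ items on average. We construct a set of pairs $\mathcal C$, depending only on $B'$, $j$ and the advice, such that
$$\mathbb E|\pi\cap\mathcal C|\ge\tau n/4,\qquad|\mathcal C|\le n/\eta\ \text{ if the advice has at most $n$ items.}\tag{4}$$

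If $j=0$, then $N_0$ does not depend on $\pi$. Since $\pi$ and $\pi'$ have the same law, $\mathcal C=\{N_0\ge\eta\}$ satisfies (4).

Let $j\ge1$. Starting from $x_1=x$, follow alternately $\pi'$ and the revealed edges, reaching $y_{j+1}$ if all the needed edges are revealed. Let $T(x,y)$ be the probability over $\pi'$ that this walk succeeds and that $(\pi'^{-1}(y),y_{j+1})$ is a link. For each $\pi'$, a link arises from at most one pair $(x,y)$. So $\sum_{x,y} T(x,y)$ is at most the number of links, and $\mathcal C=\{T\ge\eta\}$ satisfies the size bound.

Fix $\pi$ and $x$. Let $\Omega$ be the set of $\pi'$ for which the arc of order $j$ with $x_1=x$ exists and is critical, and let $p_x=\mathbb P(\Omega)$. Say that $\pi'\in\Omega$ *needs* the edges of $\pi$ at $x_2,\dots,x_j$ and the link $(x_0,y_{j+1})$. These items are all in the advice with probability $q^jW$, where $W$ is the weight of the arc. Define
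$$V=\mathbb E_{\pi'}\big[\mathbf 1_\Omega\,\mathbf 1\{\text{all needed items are present}\}/(q^jW)\big].$$
Its mean over the advice is $p_x$, and $T(x,\pi(x))\ge q^\ell\tau\rho^\ell V$.

Only pairs $\pi',\pi''\in\Omega$ that need a common item contribute to the variance of $V$. Fix $\pi'$, with arc of weight $W$.

- If the link is shared, the pair contributes at most $q^{-\ell}/W$. The walk of $\pi''$ from $x$ must then end at $y_{j+1}$. This has probability at most $N_{j-1}(x,y_{j+1})\le\rho W$.
- If only edges are shared, the pair contributes at most $q^{-\ell}$. Needing a given edge at a given position prescribes both endpoints of a proper sub-arc of a critical arc. This has probability at most $\rho$, and there are at most $\ell^2$ choices of edge and position.

Thus $\operatorname{Var}V\le2\ell^2\rho q^{-\ell}=o(\tau^2)$. If $p_x\ge\tau/2$, Chebyshev's inequality gives $V\ge\tau/4$ with probability at least $1/2$, and then $(x,\pi(x))\in\mathcal C$. Since $\mathbb E\sum_xp_x\ge\tau n$, on average at least $\tau n/2$ indices have $p_x\ge\tau/2$. This proves (4).

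*Step 4: contradiction.* Let $k_0=\lceil\tau n/8\rceil$. By (4), $|\pi\cap\mathcal C|\ge k_0$ with probability at least $\tau/8$. The advice has more than $32\tau^2n$ items with probability at most $\tau/16$. So at least a fraction $\tau/16$ of the members of $B'$ contain a partial matching of size $k_0$ from a fixed list of length at most
$$(2n^2+1)^{32\tau^2n}\Big(\frac{en}{\eta k_0}\Big)^{k_0}=n^{o(k_0)}.$$
One of these matchings lies in a fraction at least $\frac\tau{16}\Lambda^{-2n}n^{-o(k_0)}=n^{-o(k_0)}$ of $B$. This contradicts spreadness. ∎

### A.5 Imposing a partial matching

Making two points project to the same value does not ensure that they are matched, because their ranks may differ. The next lemma also aligns the ranks.

**Lemma A.5.** Let $M$ be a partial matching with $k$ pairs, and call the other $n'=n-k$ indices on each side *free*. Let $D_0=\lceil n/\omega^4\rceil$ and suppose that $D=m-k-2D_0\ge1$. From the lift one can construct offsets $u^0,v^0\in\mathbb R^{n'}$, independent standard Gaussian $n'\times D$ matrices $G',H'$ that are independent of the offsets, and a set $\mathcal W$ of unit vectors, such that w.h.p.:

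- $\|u^0\|_\infty\le e^{\omega^5}$ and $\mathcal W$ has measure at least $1/2$;
- every $w\in\mathcal W$ satisfies $\|G'w\|_\infty\le\log n$ and $M\cup\pi(u^0+G'w,v^0+H'w)\in\Sigma_m$.

*Proof.* Let $g_i,h_j$ be the rows of the lift. Restrict $\theta$ to the subspace orthogonal to all $g_i-h_j$ with $(i,j)\in M$. Each pair of $M$ then acts as a single *tied* particle with row $(g_i+h_j)/2$, and these rows are independent of the subspace. In an orthonormal basis of the subspace, the $N=2n'+k$ particles have independent Gaussian coordinates, of variance $1$ if free and $1/2$ if tied. Split the coordinates into blocks of sizes $D_0,D_0,D$.

*Block 1: separation.* Put $\delta_1=e^{-8\omega^4}$ and $K=(\log n)/\delta_1$. By (F3) and a union bound, $\mathbb R^{D_0}$ contains $25^n$ vectors of norm $K$ whose pairwise angles have sine at least $\delta_1$. Call one *successful* if, modulo 1, it projects every free particle into $[0,\frac14]$ and every tied particle into $[\frac12,\frac34]$.

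Each projection has standard deviation at least $(\log n)/\sqrt2$, even given the projection on another candidate. By Poisson summation, its density modulo 1 is $1+O(n^{-2})$. So one candidate succeeds with probability $(1+o(1))4^{-N}$, and two distinct candidates with probability $(1+o(1))4^{-2N}$. As $N\le2n$, Chebyshev's inequality shows that the number of successes is w.h.p. at least half its mean.

Given that a candidate succeeds, the projections are independent, with densities at most five times the original ones. The free ones are identically distributed. With conditional probability $1-o(1)$, all projections are therefore bounded by $K\log n$.

Call the intervals $[b,b+\frac14]$, $b\in\mathbb Z$, *cells*. There are $n^{o(1)}$ cells in that range, and each has expected imbalance at most $\sqrt{2n}$ between free sources and free targets. So the total imbalance is at most $n^{2/3}$ with conditional probability $1-o(1)$. By Markov's inequality, w.h.p. some successful candidate $\theta_1$ has both properties.

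*Block 2: balance.* Select at most $n^{2/3}$ free particles, equally many from each side, whose removal balances every cell. Let $\theta_2$ be the vector of least norm in the second block that moves them all to position $0$. The smallest singular value of their Gaussian matrix is w.h.p. at least $\sqrt{D_0}/2$, so $\|\theta_2\|\le n^{-1/6+o(1)}$. The other rows of this block are independent of $\theta_2$. Hence w.h.p. every other particle moves by at most $1/32$.

*Block 3: free directions.* Let $\mathcal W$ consist of the unit vectors $w$ on which all rows of the third block project into $[-\log n,\log n]$. Its expected measure is $1-o(1)$. Consider the direction $(\theta_1,\theta_2,w/(32\log n))$, and remove from $\mathcal W$ the null set on which two particles collide.

Modulo 1, the free particles now lie in $[-\frac1{16},\frac5{16}]$ and the tied ones in $[\frac7{16},\frac{13}{16}]$. Every cluster of free particles is balanced. So each tied particle has equally many sources and targets on its left. Sorting therefore produces $M$ and matches the free particles in order. The offsets are the positions after the second block, multiplied by $32\log n$. ∎

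### A.6 Proof of Theorem 3.2

*Part (ii).* The hypothesis forces $m\le n$. The sorted matching is constant on each cell cut out by the hyperplanes on which two sources or two targets tie. By (F1),
$$\log|\Sigma_m|\le(1+\varepsilon/2)m\log n+o(n),$$
as one sees by treating $m\le n^{1-\varepsilon/3}$ separately. By symmetry, all permutations are equally likely to lie in $\Sigma_m$. A union bound gives $\mathbb P(\Sigma_m\cap A\ne\emptyset)\le e^{-\varepsilon n+o(n)}$.

*Part (i).* The law of $\Sigma_m$ is invariant under $\pi\mapsto a\pi b$. If $\Delta(A)\le(n\log n)/\omega^3$, then (3) gives $Q_A(e^{\omega^2})\le e^{O(n/\omega)}$. Proposition A.3 concludes, with zero offsets, $L=\log n$ and $\mathcal W=\{\|Gw\|_\infty\le L\}$.

Otherwise, let $A_M$ denote the members of $A$ that contain $M$. As in [15], choose $M$ to maximize $|A_M|n^{\varepsilon|M|/10}$. Put $k=|M|$ and view $A_M$ as a family $B\subset S_{n'}$. By maximality, $B$ is $n^{\varepsilon/10}$-spread and $|B|\ge|A|n^{-\varepsilon k/10}$. Since $n!/n'!\ge(n/e)^k$, the quantity $\Delta'=\log(n'!/|B|)$ satisfies
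$$\Delta'+(1-\varepsilon/5)k\log n\le\Delta(A).$$
Also $D_0\log n=o(\Delta(A))$. Hence $D=m-k-2D_0$ satisfies
$$D\log n\ge(1+\varepsilon/2)\Delta'+\varepsilon n.$$

Apply Lemma A.5. If $n'\le\varepsilon n$, any permutation containing $M$ is close enough to $A$. If $n'>\varepsilon n$, then $\log n'\sim\log n$. Lemma A.4 then shows that Proposition A.3 applies in $S_{n'}$, conditionally on the offsets, with $L=e^{\omega^5}$ and parameter $\varepsilon/3$. Relabeling the free indices by $a,b$ leaves the law of $\Sigma_m$ unchanged, which finishes the proof. ∎

## B Proofs related to Section 3: the Sinkhorn distance

It remains to count the permutations of low cost. For a fixed continuous cost, such counts follow from known large deviation principles [20]. We need them uniformly in $C$ and $\alpha$.

### B.1 Counting permutations

**Lemma B.1.** If $P$ is the mean of the permutation matrices in $A$, then $\Delta(A)\ge(1-o(1))\,n\,\mathrm{KL}(P)-o(n)$.

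*Proof.* We use the entropy argument of [8, 24]. Take $\pi$ uniform in $A$. Give the rows independent uniform times in $[0,1]$, and reveal them in decreasing order of time. Let $R_i$ be the mass of row $i$ of $P$ on the columns that are still unused when $i$ is reached. Gibbs' inequality gives
$$\log|A|\le\sum_i\mathbb E\log(R_i/P_{i\pi(i)}).$$
Given $\pi$ and the time $t$ of row $i$, the mean of $R_i$ is $p+t(1-p)$, with $p=P_{i\pi(i)}$. Moreover,
$$\int_0^1\log(p+t(1-p))\,dt=-1+\frac{p\log(1/p)}{1-p}\le-1+\sqrt p.$$
Jensen's inequality and $n!\ge(n/e)^n$ yield $\Delta(A)\ge n\mathrm{KL}(P)-\sum P_{ij}^{3/2}$.

The entries below $n^{-1/2}$ contribute at most $n^{3/4}$ to the last sum. The others contribute at most $2n(\mathrm{KL}(P)+1)/\log n$, because $\sum P_{ij}\log_+(nP_{ij})\le n(\mathrm{KL}(P)+1)$. ∎

**Lemma B.2.** Fix $\varepsilon\in(0,1)$. For every $\alpha\ge0$, the set $A=\{\pi:C(\pi)\le\mathsf S_C(\alpha)+\varepsilon\}$ satisfies $\Delta(A)\le(1+\varepsilon)\alpha n+\varepsilon n$.

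*Proof. Large $\alpha$.* Let $P$ attain $\mathsf S_C(\alpha)$ and let $T=\lceil64/\varepsilon^2\rceil$. Draw $T$ independent edges from each row of $P$. Call $\log_+(nP_{ij})$ the *level* of an edge. W.h.p. the total cost is at most $nT(C(P)+o(1))$ and the total level is at most $nT(\alpha+2)$.

Each column degree has mean $T$ and variance at most $T$. With probability at least $3/4$, deleting at most $4n\sqrt T$ edges brings all degrees down to at most $T$. By König's theorem, the remaining edges split into $T$ matchings.

Two matchings can be merged with weights $t$ and $1-t$, as in [2]. Delete $O(\sqrt n)$ edges so that the components of their union have at most $\sqrt n$ edges. In each component, independently keep the first matching with probability $t$ and the second otherwise. By Chebyshev's inequality, the size, cost and level are w.h.p. within $o(n)$ of the weighted averages.

Merging the $T$ matchings in turn shows that, with probability at least $1/2$, the sample contains a *good* matching $S$. This means that $S$ has size at least $(1-\varepsilon/2-o(1))n$, total cost at most $n(C(P)+o(1))$, and total level at most $n(\alpha+3)$. Every completion of a good matching lies in $A$.

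A given good $S$ is contained in the sample with probability at most
$$\prod_{(i,j)\in S}TP_{ij}\le T^nn^{-|S|}e^{n(\alpha+3)}.$$
It has $(n-|S|)!\ge n^{n-|S|}e^{-n}$ completions, and a permutation contains at most $2^n$ matchings. Summing over good $S$ gives $|A|\ge\frac12n^n(2T)^{-n}e^{-n(\alpha+4)}$. This proves the lemma for $\alpha$ above a constant $\alpha_0(\varepsilon)$.

*Bounded $\alpha$.* Let $\alpha\le\alpha_0$, and take the largest $\beta\in[0,2\alpha_0/\varepsilon]$ with $\mathrm{KL}(P_\beta)\le\alpha$. Either equality holds or $\beta=2\alpha_0/\varepsilon$. In both cases $C(P_\beta)\le\mathsf S_C(\alpha)+\varepsilon/2$.

A doubly stochastic matrix has permanent at least $n!/n^n$ [11]. For $P_\beta$ this says that $\mathbb E\,e^{n(f_\beta-\beta C(\pi))}\ge1$ for uniform $\pi$. Partition $S_n$ according to $\lfloor nC(\pi)\rfloor$. Some class $A'$, with mean $P'$, satisfies
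$$\Delta(A')\le n(f_\beta-\beta C(P'))+o(n).$$
The right side is $O(n)$, so Lemma B.1 and (1) give $\mathrm{KL}(P'|P_\beta)=o(1)$. By Pinsker's inequality, $C(P')=C(P_\beta)+o(1)$. Hence $A'\subset A$ and $\Delta(A)\le n\mathrm{KL}(P_\beta)+o(n)$. ∎

### B.2 Proof of Theorem 3.3

Let $\alpha=m\log n/n$ and fix $\varepsilon\in(0,1/3]$.

*Upper bound.* If $\alpha\ge3\varepsilon$, apply Lemma B.2 at $\alpha_-=(\alpha-3\varepsilon)/(1+3\varepsilon)$. The resulting set satisfies the hypothesis of Theorem 3.2(i). So w.h.p. the minimum is at most $\mathsf S_C(\alpha_-)+2\varepsilon$. If $\alpha<3\varepsilon$, any fixed direction gives a uniform permutation, whose cost is w.h.p. $\mathsf S_C(0)+o(1)$. By (2), both bounds are at most $\mathsf S_C(\alpha)+O(\sqrt\varepsilon)$.

*Lower bound.* Let $\alpha_+=(1+3\varepsilon)\alpha+3\varepsilon$ and $A=\{\pi:C(\pi)<\mathsf S_C(\alpha_+)\}$. If $A$ is nonempty, its mean has $\mathrm{KL}>\alpha_+$. By Lemma B.1 and Theorem 3.2(ii), $\Sigma_m$ misses $A$ w.h.p. Apply (2) and let $\varepsilon\to0$. ∎

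### B.3 Proof of Corollary 3.4

Fix $\varepsilon>0$. By Theorem 3.3 and (2), w.h.p. $C(\pi^*)\le C(P_\beta)+\varepsilon^2/\beta$. Let $A$ consist of the permutations that satisfy this inequality and $\Phi(\pi)\ge\Phi(P_\beta)+\varepsilon$.

If $A$ is nonempty, (1) and Pinsker's inequality show that its mean has $\mathrm{KL}\ge\mathrm{KL}(P_\beta)+\varepsilon^2$. Since $\mathrm{KL}(P_\beta)\le\beta$, Lemma B.1 and Theorem 3.2(ii), with a small enough parameter, show that $\Sigma_m$ misses $A$ w.h.p. The same argument applies to $1-\Phi$. ∎

## C Proofs related to Section 4

### C.1 Reductions

The last $m$ coordinates add at most $\frac{2\sigma^2}n\sum_i(\|g_i\|^2+\|h_i\|^2)$ to any cost, and this tends to $0$ in probability. The set of sliced permutations does not depend on $\sigma$. We may therefore sort with $\sigma=1$ and charge only $\|x_i-y_j\|^2$.

The case $\alpha=\infty$ follows from the others. The set of sliced permutations grows with $m$, and $\mathsf S_{(0,1)}(\alpha)\to W_2^2$ as $\alpha\to\infty$ by the quantization below. The empirical Wasserstein distance gives the matching lower bound. So assume $\alpha<\infty$.

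**Labels.** Replace $x$ and $y$ by finitely valued approximations, called *labels*, within $\varepsilon$ in $L^2$. W.h.p. the square root of the cost of every permutation changes by at most $2\varepsilon+o(1)$.

The quantity $\sqrt{\mathsf S_\theta(\alpha)}$ also changes by at most $2\varepsilon$. Indeed, quantizing the two variables does not increase their conditional mutual information. Neither does resampling them separately given their labels and $t$. It thus suffices to treat a cost that depends on finitely many labels, normalized to $[0,1]$. Now $\mu_\theta^t,\nu_\theta^t$ denote laws of labels.

**Stability.** The proof of (2) applies to $\mathsf S_\theta$. Moreover, changing the two families of marginals by $\eta$ in integrated total variation changes the value by at most $2\eta$. To see this, apply maximal-coupling kernels separately to the two variables.

**Bins.** For every $\eta>0$ there is $J$ with the following property. For each $\theta$, the interval $[0,1]$ splits into at most $J$ intervals $I_b$, with laws $\mu_b,\nu_b$, such that
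$$\sum_b\int_{I_b}\big(\mathrm{TV}(\mu_\theta^t,\mu_b)+\mathrm{TV}(\nu_\theta^t,\nu_b)\big)\,dt\le\eta.$$
Indeed, the sub-density of $\langle a,x\rangle+s\xi$ on a given label is a marginal of a rotated $L^1$ function on $\mathbb R^{k+1}$. Rotations act continuously on $L^1$, so these sub-densities form a compact subset of $L^1(\mathbb R)$. They are thus uniformly close to step functions with boundedly many steps. Pass to quantiles and take the common refinement for $\mu$ and $\nu$.

For a fixed direction, we can therefore couple the label of each point with an *ideal label*. Given all the quantiles, the ideal labels are independent, with laws $\mu_b$ or $\nu_b$ in bin $b$. Each differs from the true label with probability at most $\eta$, independently across points.

### C.2 Lower bound in Theorem 4.2

Fix $\varepsilon>0$ and choose $\eta\le\varepsilon$ with $4\eta^\varepsilon\le e^{-\alpha-\varepsilon}$.

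A sliced permutation corresponds to an open cell of the arrangement whose normals are the differences $X_i-X_{i'}$ and $Y_j-Y_{j'}$. These span $\mathbb R^d$, so the closure of the cell has an extreme ray, determined by $d-1$ normals and a sign. Let $T$ be the set of at most $2d$ points involved in these normals.

The ray depends only on the points of $T$. The other points almost surely have distinct projections on it, so their order along the ray is their order in the cell. The matching between them is then determined by the positions of $T$ in the two sorted lists. The number of choices of normals, sign and positions is at most
$$2\binom{n^2}{d-1}\binom{2n}{2d}\le e^{\alpha n+o(n)}.$$

Fix one choice and condition on the points of $T$. Introduce the bins and ideal labels of the ray, whose parameter we call $\theta$. Let $n_b$ count the matched pairs with both ends outside $T$ and in bin $b$. Let $\hat\gamma_b$ be the empirical law of their ideal labels. Given the quantiles, these pairs of labels are independent with laws $\mu_b\otimes\nu_b$. By the method of types,
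$$\sum_bn_b\,\mathrm{KL}(\hat\gamma_b|\mu_b\otimes\nu_b)\le n(\alpha+\varepsilon)\tag{5}$$
except with probability $n^{O(1)}e^{-n(\alpha+\varepsilon)}$. Also, at most $\varepsilon n$ labels differ from their ideal labels, except with probability $4^n\eta^{\varepsilon n}$. By a union bound, w.h.p. both statements hold for every choice.

Slabs in $\mathbb R^d$ have VC dimension $O(d)=o(n)$. So the empirical frequency of each label in each slab is w.h.p. within $o(1)$ of its probability, uniformly [5]. It follows that $n_b=n|I_b|+o(n)$. It also follows that the marginals of the piecewise constant family $(\hat\gamma_b)$ are within $O(\varepsilon)$ of $(\mu_\theta^t,\nu_\theta^t)$ in integrated total variation.

The mutual information of $\hat\gamma_b$ is bounded by a constant and is at most $\mathrm{KL}(\hat\gamma_b|\mu_b\otimes\nu_b)$. By (5), the family has information at most $\alpha+2\varepsilon$. By stability, every sliced permutation costs at least $\inf_\theta\mathsf S_\theta(\alpha)-O(\sqrt\varepsilon)$.

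### C.3 Upper bound in Theorem 4.2

Fix $\theta=(a,s)$ and $\varepsilon>0$, and take bins with $\eta=\varepsilon$. Realize $\theta$ with the first Gaussian coordinate, so that the projections are
$$u_i=\langle a,x_i\rangle+sg_{i1},\qquad v_j=\langle a,y_j\rangle+sh_{j1}.$$
If $\alpha=0$, the law of large numbers for the ideal labels shows that $\pi(u,v)$ costs at most $\mathsf S_\theta(0)+O(\varepsilon)$ w.h.p.

Let $\alpha>0$. Start from a nearly optimal family, apply stability, average over each bin, and mix slightly with the product coupling. This gives couplings $\gamma_b\in\Pi(\mu_b,\nu_b)$ whose total cost $c^*$ and information $I$ satisfy
$$c^*\le\mathsf S_\theta(\alpha)+O(\varepsilon),\qquad I=\sum_b|I_b|\,\mathrm{KL}(\gamma_b|\mu_b\otimes\nu_b)<\alpha.$$
Let $f_b=d\gamma_b/d(\mu_b\otimes\nu_b)$, and let $K\ge1$ bound these densities. Fix $I'\in(I,\alpha)$ and $\rho>0$ with $(1-4\rho)\alpha>I'$.

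Condition on $u,v$. Let $G,H$ contain the remaining $m-1$ Gaussian coordinates. Use the setting of A.2 with offsets $u^0=u\log^2n$, $v^0=v\log^2n$ and $L=n^\rho$. The moment assumption gives $\|u^0\|_\infty\le L$ w.h.p. Each $\pi_w$ is a sliced permutation of $(X,Y)$.

Let $\mathcal W=\{w:\|Gw\|_\infty,\|Hw\|_\infty\le\log n\}$. For $w\in\mathcal W$, the permutation $\pi_w$ sorts vectors within $1/\log n$ of $u$ and $v$. By Glivenko–Cantelli, it has $n|I_b|+o(n)$ pairs with both ends in bin $b$.

Let $F_w$ be the product of $f_b$, evaluated at the ideal labels, over all these pairs and all bins. Let $\bar F_w=F_w$ if $F_w\le e^{nI'}$ and the cost of $\pi_w$ for the ideal labels is at most $c^*+\varepsilon$. Otherwise let $\bar F_w=0$. Put $Z=\int_{\mathcal W}\bar F_w\,dw$.

*First moment.* Under the law tilted by $F_w$, these pairs are independent with laws $\gamma_b$. By Chebyshev's inequality, $\mathbb E[\bar F_w|G,H]\ge1/2$ for all $w\in\mathcal W$. Hence $\mathbb E[Z|G,H]\ge1/4$ w.h.p.

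*Second moment.* On each cycle of $\pi_w\cup\pi_{w'}$, bound one factor by $K$ and integrate the labels along the remaining path. Each remaining factor has conditional mean one, so
$$\mathbb E[F_wF_{w'}|G,H]\le K^{c(\pi_w^{-1}\pi_{w'})}.$$
By Lemma A.2 and (F2), the pairs $(w,w')$ with sine at least $n^{-1+4\rho}$ contribute at most $e^{o(n)}$ to $\mathbb EZ^2$. By (F3), the other pairs have measure at most $n^{-(1-4\rho)(m-2)}\le e^{-nI'}$. They contribute at most $1$, because $\mathbb E[\bar F_w\bar F_{w'}|G,H]\le e^{nI'}$.

By Lemma A.1, w.h.p. changing $o(n)$ ideal labels makes $Z$ positive. The true and ideal labels differ in $O(\varepsilon n)$ places w.h.p. So some sliced permutation costs at most $\mathsf S_\theta(\alpha)+O(\varepsilon)$. Since $\theta$ and $\varepsilon$ were arbitrary, Theorem 4.2 follows. ∎
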